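\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\EFone}{\mathrm{EF1}}
\newcommand{\PROPone}{\mathrm{PROP1}}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\Market}{\textsc{Market}}
\newcommand{\Match}{\textsc{Match}}
\allowdisplaybreaks

\begin{document}
\title{\bfseries Fair Auctions for Indivisible Goods Beyond a Single Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study auctions that maximize social welfare subject to a fairness constraint on the allocated goods. Barman, Ghalme, Jain, Kulkarni, and Narang introduced this problem for bidders with one private parameter. We consider $n$ bidders whose additive valuations are entirely private, and randomized auctions that are truthful in expectation.

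Our first result is a polynomial-time auction that always returns a complete allocation that is \emph{proportional up to one good} ($\PROPone$). Its expected welfare is a constant fraction of the best welfare of any allocation that is \emph{envy free up to one good} ($\EFone$). The relaxation of the output is needed: an auction that always guarantees a constant approximation of $\EFone$, or of the \emph{maximin share} ($\MMS$), loses a factor of $\Omega(\sqrt n)$ against this benchmark.

We also determine, up to constants and without restrictions on running time, the optimal approximation ratio under three fairness constraints. It is $\Theta(\log n)$ under exact ex-ante proportionality. It is $\Theta(\sqrt n)$, against the best envy-free lottery, under ex-ante $(1-\varepsilon)$-envy freeness, for fixed $\varepsilon\in(0,1)$ and with discarding allowed. It is $\Theta(n)$, against the best $\MMS$ allocation, when every outcome must be $\alpha$-$\MMS$ for some $0<\alpha\le 1/6$; here the upper bound follows from a mechanism of Ma, Tao, and Wang.
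\end{abstract}

\section{Introduction}

A seller of advertising slots or computing resources often has two aims. The goods should go to the bidders who value them most, and no bidder should be shut out. For indivisible goods, the second aim is usually expressed through envy freeness up to one good ($\EFone$) or the maximin share ($\MMS$)~\cite{Bud11}, through proportionality up to one good ($\PROPone$)~\cite{CFS17}, or by asking that a lottery be fair in expectation.

Barman et al.~\cite{BGJKN19} combined these aims in the notion of a \emph{fair auction}. Payments are used to make the bidders truthful, the objective is social welfare, and fairness is judged on the goods alone. They worked in a single-parameter environment, where bidder $i$ values a set $S$ at $v_iw(S)$ for a private scalar $v_i$ and a public additive function $w$. There they obtained half of the optimal welfare under $\EFone$, and a bi-criteria guarantee under $\MMS$.

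In that environment the set of fair allocations does not depend on the bids. Two difficulties appear once each bidder has a private value for each good. First, a bid now changes the constraints as well as the objective, so the VCG mechanism does not apply. Second, a bidder whose values are tiny adds nothing to the welfare and can hardly be steered by payments, yet she has the same claim to fairness as everyone else. High welfare requires serving such bidders with goods that the high bidders can spare, and they must be induced to reveal which goods will do. This paper determines how much welfare a truthful auction can retain in the face of these difficulties.

\subsection{Additional Related Work}

Most work on truthful fair division excludes payments. Deterministic mechanisms that allocate all goods between two additive agents guarantee neither $\EFone$ nor a constant fraction of $\MMS$~\cite{ABCM17}. Randomization helps. Bu and Tao~\cite{BT25} obtain $\PROPone$ and $1/n$-$\MMS$ in every outcome. Babaioff, Feige, and Manaker Morag~\cite{BFM26} obtain $\Omega(1/\log n)$-$\MMS$, and Ma, Tao, and Wang~\cite{MTW26} obtain $1/6$-$\MMS$. These mechanisms are proportional in expectation, which yields a $1/n$ fraction of the optimal welfare, as equal division does. For general additive bidders and the benchmarks below, we know of no earlier truthful auction that is exactly proportional, or always $\PROPone$, and has worst-case ratio $o(n)$. Better guarantees are known when values are drawn at random~\cite{HPZ26}.

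Without incentive constraints, maximizing welfare over fair allocations is computationally hard~\cite{AHMS20}. For heterogeneous additive valuations over $m$ goods, the $\EFone$ version is hard even to approximate within $m^\delta$, for some $\delta>0$~\cite{BGJKN19}. A separate literature defines envy in terms of utilities net of payments; see, e.g.,~\cite{CFFKO10}.

We use several known tools. The partial allocation mechanism of Cole, Gkatzelis, and Goel~\cite{CGG13} runs VCG on the logarithms of the values and collects the charges in goods. Abebe et al.~\cite{ACGH20} combine it with outside options and random samples of agents. We also use McAfee's trade reduction~\cite{McA92}, prices taken from sampled agents as in~\cite{BD14}, an artificial currency for normalized valuations as in~\cite{GC10}, and the random power-of-two prices and equal-revenue distributions familiar from digital-goods auctions~\cite{GHW01}. Weak monotonicity has been used before to bound the fairness of mechanisms with payments~\cite{MS07,DOV23}.

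\subsection{Our Contributions and Techniques}

The following table lists our bounds on the ratio between the benchmark and the expected welfare of the best truthful auction. The parameters $\varepsilon$ and $\alpha$ are positive constants.

\begin{center}
\begin{tabular}{lll}
\toprule
Guarantee of the auction & Benchmark & Optimal ratio\\
\midrule
always $\PROPone$ & best $\EFone$ allocation & $\Theta(1)$\\
ex-ante proportional, always $\PROPone$ & best envy-free lottery & $\Theta(1)$\\
ex-ante proportional, always $\PROPone$ & best proportional lottery & $\Theta(\log n)$\\
ex-ante $(1-\varepsilon)$-envy free, may discard & best envy-free lottery & $\Theta(\sqrt n)$\\
always $\alpha$-$\EFone$, or always $\alpha$-$\MMS$ & best $\EFone$ allocation & $\Omega(\sqrt n)$\\
always $\alpha$-$\MMS$, $\alpha\le 1/6$ & best $\MMS$ allocation & $\Theta(n)$\\
\bottomrule
\end{tabular}
\end{center}

\noindent(i) \textbf{Proportionality.} The first three rows come from one construction. Equal division uses up the entire supply, so nothing can simply be set aside for sale. We instead let the agents trade, using the equal-division bundle as a currency. After normalization every agent values this currency at $1$, however small her values are in money. One group of agents quotes prices and fills orders, and trade reduction within the group covers its losses. A second group trades at these prices and gives up part of its gains. A third group spends the proceeds, and only this group pays money.

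\smallskip
\noindent(ii) \textbf{Envy freeness.} The majorization lemma of~\cite{BGJKN19} yields one partition that is approximately optimal for all bids. We prove an analogue for private valuations. A mechanism without payments gives \emph{every} agent an $\Omega(1/\sqrt n)$ fraction of the most she receives in \emph{any} envy-free lottery. It maximizes Nash welfare over two halves of the supply, one of which is rationed. An instance built on an affine plane shows that payments cannot improve the order of this ratio.

\smallskip
\noindent(iii) \textbf{Maximin shares.} Here the bi-criteria guarantee of~\cite{BGJKN19} does not extend. Promising any positive fraction of the maximin share costs a factor of $n/4$.

\section{Preliminaries}

There are $n\ge2$ agents and $m$ goods. Agent $i$ has a private nonzero vector $v_i\in\R_+^m$ and values a set $S$ at $v_i(S)=\sum_{g\in S}v_{ig}$. Her \emph{normalized} valuation is $u_i=v_i/v_i([m])$. We write $\one$ for the all-ones vector, $\one_S$ for the indicator vector of $S$, and $t^+$ for the coordinatewise positive part of $t$.

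\subsection{Fairness Notions}

An \emph{allocation} $(A_1,\dots,A_n)$ consists of disjoint bundles. It is \emph{complete} if every good is assigned. For $\alpha\in(0,1]$, it is
\begin{itemize}
\item $\alpha$-$\EFone$ if, whenever $A_j\neq\emptyset$, each agent $i$ has $v_i(A_i)\ge\alpha\, v_i(A_j\setminus\{g\})$ for some $g\in A_j$;
\item $\PROPone$ if each agent $i$ has $v_i(A_i\cup\{g\})\ge v_i([m])/n$ for some $g\in[m]$;
\item $\alpha$-$\MMS$ if each agent $i$ has $v_i(A_i)\ge\alpha\max_{P}\min_j v_i(P_j)$, where $P$ ranges over the $n$-partitions of $[m]$.
\end{itemize}
A lottery over allocations has marginals $x_{ig}=\Pr[g\in A_i]$ and expected welfare $\SW=\sum_iv_i\cdot x_i$. It is \emph{ex-ante $\alpha$-proportional} if $v_i\cdot x_i\ge\alpha\,v_i([m])/n$ for all $i$. It is \emph{ex-ante $\alpha$-envy free} if $v_i\cdot x_i\ge\alpha\,v_i\cdot x_j$ for all $i,j$. We omit $\alpha$ when it equals $1$.

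Let $\OPT_{\EFone}$ and $\OPT_{\MMS}$ be the largest welfare of an $\EFone$ allocation and of an $\MMS$ allocation; the latter is $0$ if no such allocation exists. Let $\OPT_{\EF}$ and $\OPT_\varepsilon$ be the largest welfare of an ex-ante envy-free lottery and of an ex-ante $(1-\varepsilon)$-proportional lottery.\footnote{The benchmarks may leave goods unassigned. Our lower bounds use only complete benchmark allocations, so all results hold under either convention.}

\begin{lemma}[\cite{BCKM13,AFSV24}]\label{lem:round}
If $x\ge 0$ and $\sum_ix_i=\one$, then one can sample in polynomial time a complete allocation with marginals $x$ such that, in every outcome, each agent $i$ has $v_i(A_i\cup\{g\})\ge v_i\cdot x_i$ for some good $g$.
\end{lemma}

\subsection{Mechanism Design Terminology}

An auction maps reported valuations to a lottery and payments. Agents are risk neutral and have quasilinear utilities. Throughout, \emph{truthful} means truthful in expectation: whatever the others report, reporting $v_i$ maximizes the expected utility of agent $i$. This depends only on the marginals and the payments, so applying Lemma~\ref{lem:round} preserves it. The \emph{ratio} of an auction against a benchmark is the supremum, over all $m$ and all profiles, of the benchmark divided by $\SW$.

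We use the following standard form of the VCG mechanism.

\begin{lemma}[VCG]\label{lem:vcg}
Fix a compact set of outcomes that does not depend on the reports of a group of agents. Let the report of each member $j$ define a continuous function $f_j$ on this set. Choose $\hat\omega$ to maximize $\sum_jf_j$, and let
\[
\pi_j=\max_\omega\sum_{l\ne j}f_l(\omega)-\sum_{l\neq j}f_l(\hat\omega)\ \ge 0 .
\]
Then a truthful report maximizes the true value of $f_j(\hat\omega)-\pi_j$. Suppose also that members can be \emph{dropped}, meaning that any outcome can be changed so that $f_j=0$ while all other $f_l$ stay the same. Then $\pi_j\le f_j(\hat\omega)$.
\end{lemma}

\section{Main Results}

The auctions in Theorems~\ref{thm:const}--\ref{thm:ef} never pay the agents, and they give truthful agents nonnegative expected utility. All hidden constants are absolute.

\begin{theorem}\label{thm:const}
For additive valuations there are polynomial-time truthful auctions, all of whose outcomes are complete and $\PROPone$, with each of the following guarantees:
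\begin{enumerate}
\item[(a)] $\SW=\Omega(\OPT_{\EFone})$;
\item[(b)] ex-ante proportionality and $\SW=\Omega(\OPT_{\EF})$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:prop}
For additive valuations and every $\varepsilon\in[0,1/2]$, there is a truthful, ex-ante $(1-\varepsilon)$-proportional auction with complete outcomes and ratio $O(\log\min\{n,1/\varepsilon\})$ against $\OPT_\varepsilon$. For $\varepsilon=0$ the ratio is $O(\log n)$ and every outcome is $\PROPone$.
\end{theorem}

For comparison, one can run second-price auctions with probability $\varepsilon$ and divide equally otherwise. This guarantees the ratio $\min\{n,1/\varepsilon\}$, which is exponentially larger.

\begin{theorem}\label{thm:ef}
For additive valuations and every $\varepsilon\in[1/n,1)$, there is a truthful, ex-ante $(1-\varepsilon)$-envy-free mechanism without payments, which may discard goods, whose marginals satisfy
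\[
v_i\cdot x_i=\Omega\big(\sqrt{\varepsilon/n}\,\big)\,v_i\cdot x_i^*
\]
for every agent $i$ and every ex-ante envy-free lottery with marginals $x^*$.
\end{theorem}

Theorems~\ref{thm:prop} and~\ref{thm:ef} use exact maximizers of concave programs, and we make no claim about their running time. The lower bounds below, proved in Appendix~\ref{app:lower}, hold regardless of running time.

\begin{theorem}\label{thm:lower}
Consider a truthful auction for additive valuations, with arbitrary payments and with discarding allowed. Let $\varepsilon\in[0,1/2]$ and $\alpha\in(0,1]$.
\begin{enumerate}
\item[(a)] If it is ex-ante $(1-\varepsilon)$-proportional, its ratio against $\OPT_0$, and hence against $\OPT_\varepsilon$, is $\Omega(\log\min\{n,1/\varepsilon\})$.
\item[(b)] If it is ex-ante $\alpha$-envy free, or always $\alpha$-$\EFone$, its ratio against each of $\OPT_{\EF}$ and $\OPT_{\EFone}$ is $\Omega(\alpha\sqrt n)$ for $n\ge10$.
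\item[(c)] If it is always $\alpha$-$\MMS$ and $n\ge4$, its ratio is at least $n/4$ against $\OPT_{\MMS}$ and at least $\lfloor\sqrt n\rfloor/2$ against $\OPT_{\EFone}$.
\end{enumerate}
\end{theorem}

The mechanism of~\cite[Theorem~1.1]{MTW26} is truthful, complete, ex-ante envy free, and always $1/6$-$\MMS$. Its welfare is therefore at least $\sum_iv_i([m])/n$, so the first bound in (c) is tight up to a factor of $4$ for $\alpha\le1/6$.

\section{Auction Design to Fund Raising}\label{sec:market}

This section reduces the design of a proportional auction to a problem without money. For $n<32$, equal division together with Lemma~\ref{lem:round} already proves Theorems~\ref{thm:const} and~\ref{thm:prop}. Hence, in Sections~\ref{sec:market}--\ref{sec:prop} we assume $n\ge32$, and we set
\[
\eta=\frac1{150},\qquad k=\lceil n/4\rceil,\qquad d=n-2k-1\ge0.4\,n .
\]

In these sections bundles are measured in \emph{shares}. One share of a good is a probability $1/n$ of receiving it. Agent $i$ thus holds $X_i=nx_i$, feasibility means $X_i\ge0$ and $\sum_iX_i\le n\one$, and proportionality means $u_i\cdot X_i\ge1$. We call the bundle $\one$ a \emph{coin}. Every agent starts with one coin and has $u_i\cdot\one=1$. Prices are quoted in coins per share, so buying $z\in\R^m$ at prices $p$ changes a holding by $z-(p\cdot z)\one$. Negative coordinates of $z$ are sales.

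\subsection{Dealers}

Let $D$ be a set of $d$ agents, called \emph{dealers}. For a triple $R\subseteq D$, let $p^R$ be the coordinatewise median of the vectors $u_a$, $a\in R$. A median of three nonnegative numbers is at most half of their sum, and at most the sum of any two of them. Therefore
\begin{equation}\label{eq:median}
p^R\cdot\one\le 3/2\qquad\text{and}\qquad p^R\le u_a+u_{a'}\quad\text{for distinct }a,a'\in R .
\end{equation}
The next lemma shows that the dealers can honor the prices $p^R$ on orders of size linear in $n$, even if the orders are chosen after seeing the prices.

\begin{lemma}\label{lem:dealer}
Let $K=d/30$. Suppose that for each triple $R\subseteq D$ we are given an order $z^R\in[-K,K]^m$ that depends on the dealers' reports only through those of $R$. Then we can compute in polynomial time bundles $X_j\ge0$, $j\in D$, such that a truthful report maximizes each dealer's value, it gives her $u_j\cdot X_j\ge1$, and
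\begin{equation}\label{eq:dealer}
\sum_{j\in D}X_j+\E_R\big[z^R-(p^R\cdot z^R)\one\big]\le d\,\one ,
\end{equation}
where $R$ is a uniformly random triple.
\end{lemma}

\begin{proof}
Let $X_j$ be one coin plus the expected change in $j$'s holding under the following two experiments. Ties are broken by index.

\emph{Filling orders.} Draw a uniformly random ordered pair $(R,R')$ of disjoint triples. For each good $g$ with $z^R_g>0$, the member of $R'$ with the lowest $u_{jg}$ sells $z_g^R$ shares at the price $p_g^{R'}$. If $z^R_g<0$, the member with the highest $u_{jg}$ buys $|z^R_g|$ shares at that price. The dealers' total holding changes by $-z^R+(p^{R'}\cdot z^R)\one$.

\emph{Trade reduction.} Draw a uniformly random set $Q$ of four dealers. For each good $g$, the member with the lowest $u_{jg}$ gives $3K$ shares to the member with the highest. Per share, the seller receives the second-lowest value and the buyer pays the second-highest. Let $\Delta_g\ge0$ be the difference between these two middle values. The total holding changes by $-3K(\sum_g\Delta_g)\one$.

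In either experiment, a dealer who can trade good $g$ faces a quantity and prices that do not depend on her report. She sells when her report is below the selling price and buys when it is above the buying price. So a truthful report is optimal, and it never lowers her value.

A buyer pays at most her reported $u_{jg}$ per share, and these numbers sum to $1$. Hence a coordinate of her holding falls by at most $2K$ in the first experiment and by at most $6K$ in the second. She takes part with probabilities $3/d$ and $4/d$. The expected fall is at most $30K/d=1$, which gives $X_j\ge0$.

It remains to prove~\eqref{eq:dealer}. Since $(p^{R'}-p^R)\cdot z^R\le K\|p^{R'}-p^R\|_1$, it suffices to show that for every good $g$,
\begin{equation}\label{eq:spread}
\E\,|p_g^{R'}-p_g^R|\le3\,\E\,\Delta_g .
\end{equation}
Fix a threshold $\theta$. Call dealer $j$ \emph{low} if $u_{jg}\le\theta$, and \emph{high} otherwise. Let $\rho$ be the probability that four distinct random dealers are, in order, low, low, high, high. The threshold separates the two middle values of $Q$ with probability exactly $6\rho$. If $p^R_g\le\theta<p_g^{R'}$, then $R$ contains a low pair and $R'$ contains a high pair. By a union bound this has probability at most $9\rho$, and the same holds with $R$ and $R'$ exchanged. Integrating over $\theta$ gives~\eqref{eq:spread}.
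\end{proof}

\subsection{Traders and Bidders}

A second group of agents trades at the dealers' prices and contributes coins to a fund.

\begin{definition}[Fund-Raising Rule]
An \emph{$\varepsilon$-fund-raising rule} takes the reports of a set $T$ of $k$ agents and prices $p\ge0$ with $p\cdot\one\le3/2$. It returns bundles $X_j\ge0$ for $j\in T$, an order $z_T\in[-\eta n,\eta n]^m$, and a fund $b\ge0$. For every fixed $p$, a truthful report must maximize the value of each $j\in T$ and give her $u_j\cdot X_j\ge1-\varepsilon$. In addition,
\begin{equation}\label{eq:fund}
\sum_{j\in T}X_j+b\,\one\le k\,\one+z_T-(p\cdot z_T)\one .
\end{equation}
\end{definition}

Given such a rule, the auction \Market{} proceeds as follows.
\begin{enumerate}
\item Partition the agents uniformly at random into $d$ dealers $D$, $k$ \emph{traders} $T$, $k$ \emph{bidders} $B$, and one \emph{residual} agent.
\item For every triple $R\subseteq D$, let $p=p^R$ and do the following.
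\begin{enumerate}
\item Run the fund-raising rule on $T$, obtaining bundles, an order $z_T$, and a fund $b$.
\item Run VCG on $B$. An outcome consists of purchases $t_i\in\R^m_+$ and contributions $c_i\in[0,1/2]$ such that
\[
\sum_{i\in B}t_i\le\eta n\one,\qquad\sum_{i\in B}(p\cdot t_i-c_i)^+\le b .
\]
Bidder $i$ gets $X_i=(1-c_i)\one+t_i$. We use $f_i=v_i\cdot(X_i-\one)/n$ and charge $\pi_i$ in money.
\item Set $z^R=z_T+\sum_{i\in B}t_i$.
\end{enumerate}
\item Give each trader and bidder her bundle and payment averaged over $R$. Give the dealers the bundles of Lemma~\ref{lem:dealer}, and give everything else to the residual agent.
\item Round the result by Lemma~\ref{lem:round}.
\end{enumerate}

Call a plan $(t_i)_{i\in B}$ \emph{affordable} if it is feasible in Step 2(b) with all $c_i=1/2$. In particular, a nonnegative plan with $\sum_it_i\le\eta n\one$ is affordable if every $p\cdot t_i\le1/2$, or if $\sum_ip\cdot t_i\le b+1/2$.

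\begin{lemma}\label{lem:market}
\Market{} is truthful, complete, and ex-ante $(1-\varepsilon)$-proportional. For $\varepsilon=0$ it is always $\PROPone$. If an affordable plan is chosen for every partition and every triple $R\subseteq D$, then
\begin{equation}\label{eq:plan}
n\cdot\SW\ge\E\sum_{i\in B}v_i\cdot\big(\tfrac12\one+t_i\big),
\end{equation}
where the expectation is over the partition and a uniformly random $R\subseteq D$.
\end{lemma}

\begin{proof}
Fix the partition. We have $|z^R_g|\le2\eta n\le d/30$, and $z^R$ depends on the dealers only through $p^R$. So Lemma~\ref{lem:dealer} applies. For the outcome chosen in Step 2(b), $\sum_ic_i\ge p\cdot\sum_it_i-b$. Together with~\eqref{eq:fund}, this shows that for each $R$ the traders and bidders hold at most $2k\one+z^R-(p^R\cdot z^R)\one$. We average over $R$ and add~\eqref{eq:dealer}. The first three groups then hold at most $(n-1)\one$, so the residual agent gets at least one coin.

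The prices do not depend on the traders' reports, and the outcome sets of Step 2(b) do not depend on the bidders' reports. The residual agent's report does not affect the marginals. With Lemmas~\ref{lem:vcg} and~\ref{lem:dealer}, this gives truthfulness.

A bidder can be dropped by setting $t_i=0$ and $c_i=0$. Thus $f_i\ge\pi_i\ge0$, and she gets her proportional share even after paying. The fairness claims follow, using Lemma~\ref{lem:round}. Finally,~\eqref{eq:plan} holds because Step 2(b) maximizes the welfare of $B$.
\end{proof}

In~\eqref{eq:plan}, $R$ is a uniformly random triple of $[n]$. Given $R$, the sets $B$ and $T$ are uniformly random disjoint $k$-subsets of $[n]\setminus R$. Hence, for distinct $i,j\notin R$,
\begin{equation}\label{eq:roles}
\Pr[i\in B\mid R]\ge\tfrac14,\qquad\Pr[i\in B,\ j\in T\mid R]\ge\tfrac1{16}.
\end{equation}
The same bounds hold without conditioning, for all distinct $i,j$. We write $I_i$ for the indicator of the event $i\in B$.

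\section{Proof of Theorem~\ref{thm:const}}

We use the following facts about dividing a fixed supply among $N$ additive agents. An allocation $\hat Y$ that maximizes the product of the values $U_j=u_j\cdot\hat Y_j$ is envy free~\cite{Var74}, and it can be computed exactly in polynomial time~\cite{DPSV08}. By first-order optimality, $\sum_ju_j\cdot Y_j/U_j\le N$ for every feasible $Y$. The partial allocation mechanism gives agent $j$ the bundle $\phi_j\hat Y_j$. Here $\phi_j$ is the product of the other agents' values in $\hat Y$, divided by the largest product that they could attain without $j$. This mechanism is truthful, and $1/e\le\phi_j\le1$~\cite[Section~3]{CGG13}.

\paragraph{The fund-raising rule.} Run the partial allocation mechanism on the supply $\eta n\one$. The participants are the $k$ traders and $n$ dummy agents, each with valuation $p'=p+\one/m$. Trader $j$ \emph{accepts} if $\phi_jU_j\ge1$, and she then exchanges her coin for $\phi_j\hat Y_j$. Otherwise she keeps her coin. Let $z_T$ be the sum of the accepted bundles, and let $b$ be $3/4$ times the number of traders who accept.

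A truthful trader gets the larger of $1$ and her truthful value in the partial allocation mechanism, so no misreport helps her. No dummy envies a trader, and the dummies' total value is at most $\eta n\,p'\cdot\one$. Hence
\[
p\cdot\hat Y_j\le p'\cdot\hat Y_j\le\eta\,p'\cdot\one\le\tfrac52\eta\le\tfrac14 .
\]
Each surrendered coin therefore pays for the accepted bundle and for $3/4$ of a coin in the fund, which is~\eqref{eq:fund}. So this is a polynomial-time $0$-fund-raising rule. Step 2(b) consists of linear programs, and thus \Market{} runs in polynomial time.

The welfare analysis has two cases. If many agents have low value in the benchmark, then their lack of envy makes every benchmark bundle cheap. Otherwise the gains from trade are large, and so is the fund. Set $C=10^5$.

\begin{lemma}\label{lem:dichotomy}
Let $X^*$ be feasible and let $r_a=u_a\cdot X_a^*$. Let $V_i\in[0,v_i\cdot X_i^*]$ be numbers such that, for all distinct $a,a',i$, some vector $0\le Y\le X_i^*$ satisfies
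\[
v_i\cdot Y\ge V_i,\qquad u_a\cdot Y\le r_a,\qquad u_{a'}\cdot Y\le r_{a'} .
\]
Then \Market{} with the above rule has $n\cdot\SW\ge\sum_iV_i/(80C)$.
\end{lemma}

\begin{proof}
Let $H=\{a:r_a>C\}$.

\noindent\textbf{Case 1:} $|H|\le n/2$. Suppose that $R$ contains two agents $a,a'\notin H$. For each $i\in B$ take the corresponding vector $Y_i$. By~\eqref{eq:median}, $p^R\cdot Y_i\le2C$, so the plan $t_i=Y_i/(4C)$ is affordable. For all other triples use the zero plan. The triple $R$ avoids $i$ and contains two agents outside $H$ with probability at least
\[
\frac{n/2-1}{n}\cdot\frac{n/2-2}{n-1}\cdot\frac{n-3}{n-2}\ge\frac15 .
\]
The claim now follows from~\eqref{eq:plan} and~\eqref{eq:roles}.

\noindent\textbf{Case 2:} $|H|>n/2$. Apply the first-order inequality to the allocation that gives $\eta X_j^*$ to each trader and nothing to the dummies. We get $\sum_{j\in T}\eta r_j/U_j\le n+k\le2n$. A trader who does not accept has $U_j<e$. So at most $2en/(\eta C)\le n/100$ traders in $H$ do not accept, and $b\ge\frac34(|H\cap T|-n/100)$. For every agent $i$, it follows that
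\[
\E[I_i\,b]\ge\frac34\Big(\frac{n/2-1}{16}-\frac n{100}\Big)\ge\frac n{100}.
\]
The plan $t_i=(\eta b/n)X_i^*$ is affordable, because $b\le n$ and the plan costs at most $\frac32\eta b\le b$. By~\eqref{eq:plan},
\[
n\cdot\SW\ge\frac\eta{100}\sum_iv_i\cdot X_i^*\ge\frac1{80C}\sum_iV_i .\qedhere
\]
\end{proof}

If $X^*$ is envy free, we can take $Y=X_i^*$ and $V_i=v_i\cdot X_i^*$. With Lemma~\ref{lem:market}, this proves part (b).

For part (a), let $A^*$ be an optimal $\EFone$ allocation and let $X_i^*=n\one_{A_i^*}$. Let $\gamma_i=\max_{g\in A_i^*}v_{ig}$, with $\gamma_i=0$ for an empty bundle. Removing at most two goods from $A_i^*$ eliminates the envy of any two given agents. So Lemma~\ref{lem:dichotomy} applies with $V_i=n(v_i(A_i^*)-2\gamma_i)^+$, and \Market{} has
\begin{equation}\label{eq:mostly}
\SW\ge\frac1{80C}\Big(\OPT_{\EFone}-2\sum_i\gamma_i\Big).
\end{equation}
A second auction recovers the subtracted term.

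\begin{lemma}\label{lem:match}
There is a polynomial-time truthful auction \Match{} whose outcomes are complete and $\PROPone$, and whose welfare is at least $1/6$ of the maximum weight of a matching between agents and goods.
\end{lemma}

\begin{proof}
Choose a uniformly random set $B$ of $\lfloor n/2\rfloor$ agents, and let $s=n-|B|\ge n/2$. An outcome matches some members of $B$ to a set $G$ of goods. A member matched to $g$ gets $(1-s/n)\one+s\one_{\{g\}}$, and an unmatched member gets $\one$. Each agent outside $B$ gets $(1+|G|/n)\one-\one_G$. These bundles are nonnegative and sum to $n\one$. Run VCG on $B$ with $f_i=v_i\cdot(X_i-\one)/n$, which is a matching problem, and round by Lemma~\ref{lem:round}. Reports from outside $B$ do not affect the marginals, so the auction is truthful.

Members of $B$ can be dropped, so they have $u_i\cdot X_i\ge1$. Consider an agent $j\notin B$. If some $u_{jg}\ge1/n$, then every bundle is $\PROPone$ for her. Otherwise $u_j\cdot\one_G\le|G|/n$, and so $u_j\cdot X_j\ge1$. Thus every outcome is $\PROPone$.

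Finally, restrict a maximum-weight matching to $B$. Each agent lies in $B$ with probability at least $1/3$, and she then gets her matched good with probability at least $s/n\ge1/2$. VCG gives $B$ at least as much welfare as this outcome does.
\end{proof}

The goods that define the numbers $\gamma_i$ form a matching. Run \Market{} or \Match{}, each with probability $1/2$. By~\eqref{eq:mostly} and Lemma~\ref{lem:match}, the welfare is at least $\OPT_{\EFone}/(160C)$. This completes the proof of Theorem~\ref{thm:const}.

\section{Proof of Theorem~\ref{thm:prop}}\label{sec:prop}

A proportional benchmark can collect many small gains from trade and hand them all to one agent. We therefore need a rule that raises funds from gains of every size. Let
\[
L=\lceil\log_2\min\{n,1/\varepsilon\}\rceil,\qquad\delta=2^{-L}\le\max\{\varepsilon,1/n\}.
\]

\paragraph{The fund-raising rule.} An outcome is a list of trades $w_j\in\R^m$, $j\in T$, with
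\[
w_j\ge-\eta\one,\qquad p\cdot w_j\le\tfrac14,\qquad\sum_{j\in T}w_j^+\le\eta n\one .
\]
This set is compact and convex. After her trade, $j$ would hold $Y_j(w)=\one+w_j-(p\cdot w_j)\one\ge\frac12\one$. Apply Lemma~\ref{lem:vcg} with
\[
f_j(w)=\ln\big(u_j\cdot Y_j(w)\big)=\ln\big(1+(u_j-p)\cdot w_j\big).
\]
Let $\hat w$ be the chosen outcome and let $a_j=f_j(\hat w)$. A trader can be dropped by setting $w_j=0$, so $0\le\pi_j\le a_j$.

Let the \emph{fee} $\tau$ be uniform on the $L+2$ values $0,2^0,2^{-1},\dots,2^{-L}$. If $a_j-\pi_j\ge\tau$, then $j$'s trade is executed, and she keeps the fraction $\theta_j=(1-\varepsilon)e^{-\pi_j-\tau}$ of $Y_j(\hat w)$. Otherwise she does not trade, and she keeps the fraction $\theta_j=1-\varepsilon$ of her coin. Taking expectations over $\tau$, the rule returns the expected bundles, the expected sum $z_T$ of the executed trades, and the fund
\[
b=\tfrac12\sum_{j\in T}\E_\tau[1-\theta_j].
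\]

Fix $\tau$. Under any report, the true normalized value of $j$ is either $1-\varepsilon$ or $(1-\varepsilon)\exp(f_j(\hat w)-\pi_j-\tau)$, where $f_j$ is her true function. A truthful report maximizes the second quantity, by Lemma~\ref{lem:vcg}, and it obtains the larger of the two. Before scaling, every holding is at least $\frac12\one$, so the withheld parts contain at least $b$ coins in expectation. This gives~\eqref{eq:fund}, and we have an $\varepsilon$-fund-raising rule.

\begin{lemma}\label{lem:fund}
Let $\xi_j\ge0$ satisfy $u_j\cdot\xi_j\le1$ and $\sum_{j\in T}\xi_j\le n\one$. Define
\[
h_j=\|u_j-p\|_1+\big((u_j-p)\cdot\xi_j\big)^+\le\tfrac72 .
\]
Then, with $\Gamma=40(L+2)/\eta$, we have $1+\sum_{j\in T}(h_j+\varepsilon)\le\Gamma\,(b+\frac12)$.
\end{lemma}

\begin{proof}
We first compare $h_j$ with $a_j$. Let $\xi_j'=\xi_j$ if $(u_j-p)\cdot\xi_j>0$, and $\xi_j'=0$ otherwise, so that $p\cdot\xi'_j\le1$. Consider the trades
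\[
w_j=\tfrac\eta2\big(\operatorname{sign}(u_j-p)+\xi_j'\big).
\]
They are feasible, since $w_j\ge-\frac\eta2\one$, $p\cdot w_j\le\frac\eta2(\frac32+1)$, and $\sum_jw_j^+\le\frac\eta2(k+n)\one$. Their gains are $s_j=(u_j-p)\cdot w_j=\eta h_j/2\in[0,1]$. The derivative of $\sum_jf_j$ at $\hat w$ in the direction $w-\hat w$ is nonpositive. That is, $\sum_j(1+s_j)e^{-a_j}\le k$. Hence
\begin{equation}\label{eq:gains}
\frac\eta2\sum_{j\in T}h_j=\sum_{j\in T}s_j\le\sum_{j\in T}(1+s_j)(1-e^{-a_j})\le2\sum_{j\in T}\min\{1,a_j\}.
\end{equation}

Next we compare $a_j$ with the fund. Whenever $j$ trades, $1-\theta_j\ge\frac12\min\{1,\pi_j+\tau\}$. She always trades at $\tau=0$. If $a_j-\pi_j\ge\delta$, she also trades at some positive fee $\tau\ge\frac12\min\{1,a_j-\pi_j\}$. Summing over the fees,
\[
\sum_\tau(1-\theta_j)\ge\tfrac12\min\{1,\pi_j\}+\tfrac14\big(\min\{1,a_j-\pi_j\}-\delta\big)\ge\tfrac14\big(\min\{1,a_j\}-\delta\big).
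\]
Thus $\sum_j\min\{1,a_j\}\le8(L+2)b+\delta k$. Also $b\ge\varepsilon k/2$, so $\delta k\le1+\varepsilon k\le2(b+\frac12)$. By~\eqref{eq:gains},
\[
1+\sum_{j\in T}(h_j+\varepsilon)\le\Big(\frac4\eta\big(8(L+2)+2\big)+2\Big)\big(b+\tfrac12\big)\le\Gamma\big(b+\tfrac12\big).\qedhere
\]
\end{proof}

Now let $X^*$ attain $\OPT_\varepsilon$. Split each bundle into a part that meets the fairness requirement and a remainder:
\[
\xi_j=\frac{X_j^*}{\max\{1,u_j\cdot X_j^*\}},\qquad\ell_j=X_j^*-\xi_j .
\]
Then $1-\varepsilon\le u_j\cdot\xi_j\le1$. Fix $R$, let $p=p^R$, and define $h_j$ as in Lemma~\ref{lem:fund} for all $j\in[n]$. Write $Z(S)=1+\sum_{j\in S}(h_j+\varepsilon)$. Since $\sum_j\ell_j\le\sum_j(\one-\xi_j)$, the remainders have total price
\begin{equation}\label{eq:cost}
\sum_{j\in[n]}p\cdot\ell_j\le\sum_{j\in[n]}\Big[(p-u_j)\cdot\one+(1-u_j\cdot\xi_j)+(u_j-p)\cdot\xi_j\Big]\le Z([n]).
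\end{equation}
Set
\[
\lambda=\frac{Z(T)}{\Gamma\,Z([n])}\le\eta .
\]
By~\eqref{eq:cost} and Lemma~\ref{lem:fund}, the plan $t_i=\lambda\ell_i$ costs at most $b+\frac12$, so it is affordable. Since $v_i\cdot\xi_i\le v_i\cdot\one$ and $\lambda\le\frac12$, we have $v_i\cdot(\frac12\one+t_i)\ge\lambda\,v_i\cdot X_i^*$. Therefore~\eqref{eq:plan} gives
\[
n\cdot\SW\ge\sum_{i\in[n]}\E[I_i\lambda]\;v_i\cdot X_i^* .
\]

For $i\notin R$, let $S=[n]\setminus(R\cup\{i\})$. By~\eqref{eq:roles}, $\E[I_iZ(T)\mid R]\ge Z(S)/16$. Each $h_j+\varepsilon$ is at most $4$, so $Z([n])\le Z(S)+16\le17Z(S)$. As $\Pr[i\notin R]\ge3/4$, we obtain $\E[I_i\lambda]\ge1/(400\Gamma)$. Hence $\SW\ge\OPT_\varepsilon/(400\Gamma)$. Together with Lemma~\ref{lem:market}, this proves Theorem~\ref{thm:prop}.

\section{Proof of Theorem~\ref{thm:ef}}

We return to measuring bundles in probabilities. Let $q=\varepsilon/8$ and $\kappa=\lceil\sqrt{1+qn}\,\rceil$. For $S\subseteq[n]$, let $\mathcal Y_S$ be the convex set of all $(y_j+z_j)_{j\in S}$ such that
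\[
y_j,z_j\ge0,\qquad\sum_{j\in S}y_j\le\tfrac12\one,\qquad\sum_{j\in S}z_j\le\tfrac12\one,\qquad z_j\le\tfrac1{2\kappa}\one .
\]
So half of each good is unrestricted, and the other half is rationed. Define $\Phi(S)=\max_{x\in\mathcal Y_S}\sum_{j\in S}\ln(v_j\cdot x_j)$, with $\Phi(\emptyset)=0$.

\paragraph{The mechanism.} Put each agent in $S$ independently with probability $q$. Let $\hat x$ attain $\Phi(S)$, and let $U_j=v_j\cdot\hat x_j>0$. Give each $j\in S$ the marginals $e^{-\pi_j}\hat x_j$, where
\[
\pi_j=\Phi(S\setminus\{j\})-\sum_{l\in S\setminus\{j\}}\ln U_l\ \ge0 .
\]
Agents outside $S$ get nothing. This is the partial allocation mechanism over $\mathcal Y_S$. Under any report of $j$, the logarithm of her true value is $\sum_{l\in S}\ln(v_l\cdot\hat x_l)-\Phi(S\setminus\{j\})$. A truthful report attains the maximum $\Phi(S)-\Phi(S\setminus\{j\})$, so the mechanism is truthful.

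First-order optimality gives
\begin{equation}\label{eq:foc}
\sum_{j\in S}\frac{v_j\cdot x_j}{U_j}\le|S|\qquad\text{for all }x\in\mathcal Y_S .
\end{equation}
Using $\ln t\le t-1$, we deduce that
\begin{equation}\label{eq:remove}
\Phi(S')-\sum_{l\in S'}\ln U_l\le|S|-|S'|\qquad\text{for all }S'\subseteq S .
\end{equation}
In particular, $\pi_j\le1$.

\begin{lemma}\label{lem:universal}
If $x^*$ is ex-ante envy free and $i\in S$, then $v_i\cdot x_i^*\le(2\kappa+2|S|/\kappa)\,U_i$.
\end{lemma}

\begin{proof}
Let $a=\sum_{j\in S}v_j/U_j$. By envy freeness, and by~\eqref{eq:foc} applied to $(x_j^*/2)_{j\in S}$,
\[
a\cdot x_i^*\le\sum_{j\in S}\frac{v_j\cdot x_j^*}{U_j}\le2|S| .
\]
Write $\hat x=y+z$ as in the definition of $\mathcal Y_S$. The goods with $z_{ig}=1/(2\kappa)$ are together worth at most $2\kappa U_i$ to agent $i$.

Consider any other good $g$ with $v_{ig}>0$. Its rationed half is exhausted, since otherwise we could raise $z_{ig}$. So at least $\kappa$ agents $j$ have $z_{jg}>0$. Each of them has $v_{jg}/U_j\ge v_{ig}/U_i$, since otherwise a small transfer from $z_{jg}$ to $z_{ig}$ would improve the objective. Hence $v_{ig}\le U_ia_g/\kappa$. These goods contribute at most $U_i\,(a\cdot x_i^*)/\kappa\le2|S|U_i/\kappa$ to $v_i\cdot x_i^*$.
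\end{proof}

We have $\E[\,|S|\mid i\in S]\le1+qn\le\kappa^2$. By Lemma~\ref{lem:universal}, the bound $\pi_i\le1$, and Jensen's inequality, the expected value of agent $i$ is at least $\frac{q}{4e\kappa}\,v_i\cdot x_i^*$. For $\varepsilon\ge1/n$ we have $\kappa=O(\sqrt{\varepsilon n})$, so this factor is $\Omega(\sqrt{\varepsilon/n})$.

\begin{lemma}
The mechanism is ex-ante $(1-\varepsilon)$-envy free.
\end{lemma}

\begin{proof}
Fix $i\ne j$ and condition on $S_0=S\setminus\{i,j\}$. Let $V=\exp(\Phi(S_0\cup\{i\})-\Phi(S_0))$. This is $i$'s value when $S=S_0\cup\{i\}$, so her conditional expected value is at least $q(1-q)V$.

Suppose that $j\in S$. Handing $\hat x_j$ to $i$, and keeping the bundles of $S_0$, gives a point of $\mathcal Y_{S_0\cup\{i\}}$. Hence
\[
v_i\cdot\hat x_j\le V\exp\Big(\Phi(S_0)-\sum_{l\in S_0}\ln U_l\Big).
\]
If $i\notin S$, the exponent equals $\pi_j$, so $i$ values $j$'s final bundle at most $V$. If $i\in S$, the exponent is at most $2$ by~\eqref{eq:remove}. So $i$'s conditional expected value for $j$'s bundle is at most $q(1-q+e^2q)V$. Finally,
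\[
\frac{1-q}{1-q+e^2q}\ge1-e^2q\ge1-\varepsilon .\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:ef}.

\section{Conclusion and Future Work}

With private additive valuations, the welfare that a truthful fair auction must give up depends sharply on the fairness notion. The loss is logarithmic for ex-ante proportionality, of order $\sqrt n$ for approximate ex-ante envy freeness, and linear for maximin shares. A constant fraction of the optimal $\EFone$ welfare remains attainable in polynomial time if the output need only be $\PROPone$.

Several questions remain. We have no upper bound matching $\Omega(\sqrt n)$ for auctions that are exactly envy free ex ante, or always $\EFone$. The constants in Theorems~\ref{thm:const} and~\ref{thm:prop} are very large, and we have not tried to optimize them. It would also be interesting to treat revenue, and to find an analogue of Lemma~\ref{lem:dealer} for submodular valuations.

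\begin{thebibliography}{99}\small
\bibitem{ACGH20} R.~Abebe, R.~Cole, V.~Gkatzelis, and J.~Hartline. A truthful cardinal mechanism for one-sided matching. In \emph{SODA}, 2020.
\bibitem{ABCM17} G.~Amanatidis, G.~Birmpas, G.~Christodoulou, and E.~Markakis. Truthful allocation mechanisms without payments: Characterization and implications on fairness. In \emph{EC}, 2017.
\bibitem{AFSV24} H.~Aziz, R.~Freeman, N.~Shah, and R.~Vaish. Best of both worlds: Ex ante and ex post fairness in resource allocation. \emph{Operations Research}, 2024.
\bibitem{AHMS20} H.~Aziz, X.~Huang, N.~Mattei, and E.~Segal-Halevi. Computing welfare-maximizing fair allocations of indivisible goods. arXiv:2012.03979.
\bibitem{BFM26} M.~Babaioff, U.~Feige, and N.~Manaker Morag. Truthful-in-expectation mechanisms for MMS approximation. In \emph{FOCS}, 2026. arXiv:2604.27211.
\bibitem{BGJKN19} S.~Barman, G.~Ghalme, S.~Jain, P.~Kulkarni, and S.~Narang. Fair division of indivisible goods among strategic agents. arXiv preprint, January 2019.
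\bibitem{BD14} L.~Blumrosen and S.~Dobzinski. Reallocation mechanisms. In \emph{EC}, 2014.
\bibitem{BT25} X.~Bu and B.~Tao. Truthful and almost envy-free mechanism of allocating indivisible goods: The power of randomness. In \emph{FOCS}, 2025.
\bibitem{Bud11} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 2011.
\bibitem{BCKM13} E.~Budish, Y.-K.~Che, F.~Kojima, and P.~Milgrom. Designing random allocation mechanisms: Theory and applications. \emph{American Economic Review}, 2013.
\bibitem{CFFKO10} E.~Cohen, M.~Feldman, A.~Fiat, H.~Kaplan, and S.~Olonetsky. Truth and envy in capacitated allocation games. arXiv:1003.5326.
\bibitem{CGG13} R.~Cole, V.~Gkatzelis, and G.~Goel. Mechanism design for fair division: Allocating divisible items without payments. In \emph{EC}, 2013. arXiv:1212.1522.
\bibitem{CFS17} V.~Conitzer, R.~Freeman, and N.~Shah. Fair public decision making. In \emph{EC}, 2017.
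\bibitem{DPSV08} N.~Devanur, C.~Papadimitriou, A.~Saberi, and V.~Vazirani. Market equilibrium via a primal--dual algorithm for a convex program. \emph{Journal of the ACM}, 2008.
\bibitem{DOV23} S.~Dobzinski, S.~Oren, and J.~Vondr\'ak. Fairness and incentive compatibility via percentage fees. In \emph{EC}, 2023.
\bibitem{GHW01} A.~Goldberg, J.~Hartline, and A.~Wright. Competitive auctions and digital goods. In \emph{SODA}, 2001.
\bibitem{GC10} M.~Guo and V.~Conitzer. Strategy-proof allocation of multiple items between two agents without payments or priors. In \emph{AAMAS}, 2010.
\bibitem{HPZ26} D.~Halpern, A.~Psomas, and S.~Zhang. Truthful fair division under stochastic valuations. arXiv:2602.12359.
\bibitem{MTW26} M.~Ma, B.~Tao, and F.~Wang. Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670.
\bibitem{McA92} R.~P.~McAfee. A dominant strategy double auction. \emph{Journal of Economic Theory}, 1992.
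\bibitem{MS07} A.~Mu'alem and M.~Schapira. Setting lower bounds on truthfulness. In \emph{SODA}, 2007.
\bibitem{Var74} H.~Varian. Equity, envy, and efficiency. \emph{Journal of Economic Theory}, 1974.
\end{thebibliography}

\appendix

\section{Lower Bound Supplements}\label{app:lower}

We use one consequence of weak monotonicity.

\begin{lemma}\label{lem:mono}
Fix a truthful auction and the reports of all agents but one. If that agent gets marginals $x$ by reporting $v$ and marginals $x'$ by reporting $v'$, then $v\cdot x\ge v\cdot x'-v'([m])$.
\end{lemma}

\begin{proof}
Adding the two incentive constraints cancels the payments. This gives $v\cdot(x-x')\ge v'\cdot(x-x')\ge-v'([m])$.
\end{proof}

In each construction, every agent other than agent $1$ has a \emph{base} valuation multiplied by a positive power of a small number $\zeta$. We write $o(1)$ for terms that vanish as $\zeta\to0$ with all other parameters fixed. The welfare is then the value of agent $1$ plus $o(1)$. By Lemma~\ref{lem:mono}, a type with multiplier $\zeta^a$ gains at most $o(1)$ in base value by reporting a type with multiplier $\zeta^{a+1}$. We compare the benchmark and the auction on average over finitely many profiles, which bounds the worst-case ratio from below.

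\subsection{Proportionality: Theorem~\ref{thm:lower}(a)}

Let $L=\lfloor\log_2\min\{n,1/\varepsilon\}\rfloor\ge1$, so that $2^{-L}\ge\max\{\varepsilon,1/n\}$. There is one common good, and one private good for each agent $j\ge2$. Agent $1$ values only the common good, at $n$. An agent $j\ge2$ of type $\ell\in\{0,\dots,L\}$ has base value $n$ for the common good, $s_\ell=2^{-\ell}$ for her private good, and $0$ for the rest. Her multiplier is $\zeta^{\ell+1}$. Types are independent, with $\Pr[\text{type}\le\ell]=2^{\ell-L}$.

Fix $j\ge2$ and the other types. When $j$ has type $\ell$, let $a_\ell$ and $c_\ell$ be her probabilities of receiving her private good and the common good. Her base value is $U_\ell=nc_\ell+s_\ell a_\ell$. Fairness gives $U_L\ge1-\varepsilon$. Lemma~\ref{lem:mono} gives
\[
U_\ell\ge U_{\ell+1}+(s_\ell-s_{\ell+1})a_{\ell+1}-o(1)=U_{\ell+1}+s_{\ell+1}a_{\ell+1}-o(1).
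\]
Hence $U_\ell\ge1-\varepsilon+\sum_{r>\ell}s_ra_r-o(1)$, and so
\[
\E_\ell[nc_\ell]\ge1-\varepsilon+\sum_{r=0}^Ls_ra_r\big(\Pr[\ell<r]-\Pr[\ell=r]\big)-o(1).
\]
The terms with $r\ge1$ vanish, and the term with $r=0$ is at least $-2^{-L}$. Summing over $j\ge 2$, we find that the average welfare of the auction is at most
\[
1+(n-1)(\varepsilon+2^{-L})+o(1)\le3n2^{-L}+o(1).
\]

For the benchmark, give each agent $j\ge2$ of type $\ell$ her private good, and give her the common good with probability $(1-s_\ell/2)/n$. Her base value is $1+s_\ell/2\ge1+s_\ell/n$. Agent $1$ takes the common good with the remaining probability. This lottery is proportional. Since $\E[s_\ell]=2^{-L}(1+L/2)$, the average value of agent $1$ is
\[
1+(n-1)\,\E[s_\ell]/2\ge n2^{-L}L/8 .
\]
Letting $\zeta\to0$ shows that the ratio is at least $L/24$. \qed

\subsection{Envy Freeness: Theorem~\ref{thm:lower}(b)}

Let $r$ be the largest prime with $r^2\le n-1$. Then $r\ge3$ and $r=\Omega(\sqrt n)$. Identify $r^2$ agents, not including agent $1$, with the points of $\mathbb F_r^2$, and consider the $r^2$ non-vertical lines. Each line has $r$ points, each point lies on $r$ lines, and two points share at most one line.

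Create $3r$ goods for each line, and a further set $G$ of $(r^2-1)/2$ goods. Agent $1$ values each good of $G$ at $1$, and nothing else. A point agent has one of two types, with all unlisted values equal to $0$.
\begin{itemize}
\item A \emph{plain} agent has base value $1$ for each good on her lines. Her multiplier is $\zeta$.
\item A \emph{rival} has base value $1$ for each good on her lines and each good of $G$. Her multiplier is $\zeta^2$.
\end{itemize}
Each remaining agent values only one extra good of her own, at $\zeta$. Let $P_J$ be the profile whose set of rivals is $J$, and let $t=(r+1)/2$.

Suppose that $|J|=t$. Give $G$ to agent $1$ and the extra goods to their owners. On every line, give two goods to each point. If the line contains exactly one rival, give her the other $r$ goods; otherwise give one more to each point. Every point agent gets base value at least $2r$, and she values another point's bundle at most $r+2\le2r$. A rival is the only rival on at least $r-t+1=(r+1)/2$ of her lines, so her base value is at least $r(r+1)/2\ge|G|$. This complete allocation is therefore envy free, and its welfare is at least $|G|$.

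Now draw $J$ uniformly among the $t$-sets of points, and draw $j$ uniformly from $J$. Given $J\setminus\{j\}$, agent $j$ is uniform among $r^2-t+1\ge3r^2/4$ points. There are $3r^3$ line goods, so in $P_{J\setminus\{j\}}$ she receives on average at most $4r$ goods from her lines. By Lemma~\ref{lem:mono}, applied to her plain type, she receives on average at most $4r+o(1)$ of them in $P_J$. In $P_J$ she also receives on average at most $|G|/t\le r$ goods of $G$. So her average base value in $P_J$ is at most $5r+o(1)$.

Under either fairness assumption, her expected base value is at least $\alpha(\E|A_1\cap G|-1)$. The average welfare of the auction is thus at most $1+5r/\alpha+o(1)\le6r/\alpha+o(1)$. The ratio is at least $\alpha(r^2-1)/(12r)=\Omega(\alpha\sqrt n)$. \qed

\subsection{Maximin Shares: Theorem~\ref{thm:lower}(c)}

Fix integers $r,t\in[1,n-1]$. There are $n$ goods, of which $r$ are \emph{minor} and the rest are \emph{major}. Agent $1$ values every good at $1$. Every other agent has base value $r$ for each major good, and has one of two types.
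\begin{itemize}
\item A \emph{picky} agent has base value $0$ for the minor goods and multiplier $\zeta$. Her maximin share is $0$.
\item A \emph{needy} agent has base value $1$ for each minor good and multiplier $\zeta^2$. Her maximin share is positive, and any single good meets it.
\end{itemize}

Draw a uniformly random set $J$ of $t$ agents from $\{2,\dots,n\}$, and draw $j$ uniformly from $J$. When the needy set is $J$, each of its members must receive a good in every outcome. At most $r$ of them receive a minor good, so $j$ receives on average at least $1-r/t$ major goods. By Lemma~\ref{lem:mono}, she receives on average at least $1-r/t-o(1)$ major goods when she alone becomes picky.

The resulting profile has $t-1$ needy agents, and $j$ is uniform among its $n-t$ picky agents. On average over these profiles, the number of goods left for agent $1$ is at most
\begin{equation}\label{eq:mms}
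n-(t-1)-(n-t)\Big(1-\frac rt\Big)+o(1)=1+\frac{(n-t)r}{t}+o(1).
\end{equation}

First take $r=1$ and $t=\lceil n/2\rceil$. Then~\eqref{eq:mms} is at most $2+o(1)$. Giving one good to each needy agent and the other $n-t+1\ge n/2$ goods to agent $1$ is an $\MMS$ allocation. So the ratio against $\OPT_{\MMS}$ is at least $n/4$.

Next take $r=\lfloor\sqrt n\rfloor$ and $t=n-r+1$. Again~\eqref{eq:mms} is at most $2+o(1)$. Give one major good to each of the $n-r$ needy agents, and give the $r$ minor goods to agent $1$. Nobody envies agent $1$, and every other bundle has at most one good, so this allocation is $\EFone$. The ratio against $\OPT_{\EFone}$ is therefore at least $\lfloor\sqrt n\rfloor/2$. \qed

\end{document}
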